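# PRICE: THE EXACT WORST-CASE VALUE OF CONTEXT AGAINST DISTURBANCES OF BOUNDED INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controller that infers its disturbance from context can outperform the max-min policy. We determine exactly how much it can guarantee as a function of the size of the disturbance family. The disturbance is an unknown member of a known family of $e^b$ deterministic adversaries. These may vary in time and react to the controller, and they are seen only through noisy, action-dependent observations. We introduce *PRICE* (Penalized Recursion for In-Context Exploitation), a Shapley recursion in which the adversary pays $\lambda$ for each nat it reveals. If $g(\lambda)$ is its value, the best return that can be guaranteed over $T$ episodes is $\sup_{\lambda\ge0}\{g(\lambda)-\lambda b/T\}$, up to $O(1/T)$ in return and a relative error $O(\log T/\sqrt b)$ in $b$. This identifies the information rate above which context gives no worst-case gain. It also shows that the decision-estimation regret bound is tight, including its constant, for worst-case function classes. In particular, realizable $K$-armed contextual bandits have minimax regret $(1+o(1))\sqrt{(K-1)T\log|\mathcal F|/2}$ when $\log^2T\ll\log|\mathcal F|\ll T$. We then remove resets. The same formula holds in recurrent stochastic games. With irreversible transitions, under a condition on the observation noise, the limit value still exists and is characterized by a Hamilton–Jacobi system. We compute it explicitly for the Big Match.

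## 1 INTRODUCTION

Robust reinforcement learning (RL) protects against disturbances by solving a game against an adversary (Pinto et al., 2017). Its solution hedges against every disturbance at once. BRIDGE (Anonymous, 2027) proposes to recover the resulting loss by identifying the disturbance from context. It bounds the gain from below, assuming a disturbance law that stays fixed, sufficient coverage, and informative context. That analysis does not determine the best possible gain or how context should be collected. It also excludes adversaries that respond to the controller.

**Robustness as a question of information.** A frozen adversary network is deterministic, so its only protection is the controller's ignorance of its weights. Choosing one of $e^b$ networks provides $b$ nats of secrecy. The adversary needs this secrecy to be unpredictable, and spends it whenever its behavior has visible effects. The controller can accelerate this spending by probing, usually at a cost in reward. We ask what return results when both sides manage this exchange optimally.

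**An exact law with resets.** The exchange is governed by a single price per nat (Theorem 4.1). The controller's guarantee follows from a familiar information argument. The main contribution is the converse: a family against which no controller does better, even one that knows the family and chooses its measurements adaptively. Exact laws of this kind were known for repeated matrix games in which the adversary's moves are observed (Neyman & Okada, 2000; Gossner & Vieille, 2002). There the controller has no influence on what it learns, so the tradeoff between probing and earning does not arise.

**Sharp constants for decision making.** With regret as the payoff, the priced game becomes the decision-estimation coefficient of Foster et al. (2021). Our law gives this coefficient an exact operational meaning and determines the leading constant for realizable contextual bandits (Corollaries 4.3 and 4.4).

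**Deployment without resets.** When mistakes are permanent, a single price can give the wrong answer. Under a condition on the observation noise, we prove that the limit value still exists in every finite stochastic game, and we characterize it (Theorem 5.1). This extends the limit theorem of Bewley & Kohlberg (1976) to adversaries of bounded information.

## 2 PRELIMINARIES

**Disturbed control.** The states $\mathcal S$, actions $\mathcal A$, and observations $\mathcal O$ are finite. The set $\mathcal U$ of disturbance values is arbitrary unless stated otherwise. At step $t$, the controller picks $a_t$ and the adversary simultaneously picks $u_t$. The controller earns mean reward $r(s_t,a_t,u_t)\in[0,1]$ and sees $o_t\sim P(\cdot\mid s_t,a_t,u_t)$. The observation contains the next state and may contain the reward.

The *context* is $\xi_t=(s_1,a_1,o_1,\dots,a_{t-1},o_{t-1})$. A *controller* $\pi$ maps contexts to distributions over actions.

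**Disturbance families.** A *disturbance* is a deterministic map $\psi$ from contexts to $\mathcal U$. Constant maps give the fixed disturbances of BRIDGE. Switching schedules and frozen recurrent networks are also included. Let $J_T(\pi,\psi)$ be the expected average reward over $T$ steps from state $s$. We study

$$W_T(s,b)=\inf_{1\le|\Psi|\le e^b}\ \max_\pi\ \min_{\psi\in\Psi}J_T(\pi,\psi). \tag{1}$$

The controller knows $P$, $r$, and $\Psi$. Thus $W_T$ is the best guarantee that depends on the family only through its size. All logarithms are natural.

**Revealed information.** For a finitely supported distribution $\nu$ on $\mathcal U$, let $r(s,a,\nu)$ and $P(\cdot\mid s,a,\nu)$ denote averages over $u\sim\nu$. The information that an observation carries about $u$ is

$$I(s,a,\nu)=\sum_u\nu(u)\,\mathrm{KL}\big(P(\cdot\mid s,a,u)\,\|\,P(\cdot\mid s,a,\nu)\big)\in[0,\log|\mathcal O|].$$

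We write $\mathrm{Ent}$ for Shannon entropy, and $\mathrm{Ent}(x)$ for the entropy of a Bernoulli$(x)$ variable.

## 3 FROM MAX-MIN CONTROL TO PRICED INFORMATION

For $\lambda\ge0$ and $w\in\mathbb R^{\mathcal S}$, the PRICE operator is

$$(\mathcal T_\lambda w)(s)=\inf_\nu\max_a\Big\{r(s,a,\nu)+\lambda I(s,a,\nu)+\sum_{s'}P(s'\mid s,a,\nu)\,w(s')\Big\}. \tag{2}$$

At $\lambda=0$ this is the Shapley operator of conventional robust control.

**The controller.** Given a prior on $\Psi$, the controller computes the posterior law $\nu_t$ of the next disturbance value. It then takes a maximizing action in equation 2. Its expected information bonuses total at most $\lambda b$, so its reward falls short of the priced value by at most that amount.

Max-min training removes the prior. Run multiplicative weights over $\Psi$ and answer each prior with this controller. The uniform mixture of $O(1+b/\epsilon^2)$ intermediate controllers attains the average-reward guarantee within $\epsilon$ against every $\psi$ (Freund & Schapire, 1999).

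**The adversary.** An adversary that uses a fixed price can be probed until its secret is exhausted. Ours raises the price when information leaks faster than $b/T$ per step, and lowers it otherwise. This controls reward and leakage simultaneously along every sequence of actions. We then replace its fresh randomness with a list of about $e^b$ deterministic disturbances that works against all controllers at once.

**Episodes as steps.** With resets, an episode is one step of a single-state game. The action is an episode policy, the disturbance value is an MDP, and the observation is the trajectory. The set of MDPs need not be rectangular. Dropping the state from the notation, define

$$g(\lambda)=\inf_\nu\max_a\{r(a,\nu)+\lambda I(a,\nu)\},\qquad V(h)=\sup_{\lambda\ge0}\{g(\lambda)-\lambda h\}. \tag{3}$$

The function $V$ takes values in $[0,1]$ and is convex and nonincreasing, hence continuous on $(0,\infty)$. For adversarial forces, $g$ is computed by backward induction.

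**Proposition 3.1 (Episodic recursion).** *Let an episode consist of $H$ steps from $s_1$ of a game with finite $\mathcal U$ and rewards in $[0,1/H]$. Take all deterministic $H$-step controllers as actions, all maps from time and state to $\mathcal U$ as disturbance values, and the expected total reward as the reward. Then $g(\lambda)=(\mathcal T_\lambda^H0)(s_1)$.*

## 4 PERFORMANCE GUARANTEES WITH RESETS

Set $L=\log\big(T^2|\mathcal O|\log(3|\mathcal A|)\big)$.

**Theorem 4.1 (Exact value of context).** *There is an absolute constant $C$ such that, for every single-state game, every $T\ge2$, and every $b\ge0$,*

$$W_T(b)\ \ge\ V(b/T)\qquad\text{and}\qquad W_T\big(b+C(L\sqrt b+L^2)\big)\ \le\ V(b/T)+\frac5T. \tag{4}$$

*In particular, $W_T(hT)\to V(h)$ for every $h>0$.*

The theorem needs no coverage, smoothness, or identifiability assumption. Because its error in $b$ is of lower order, it also gives sharp results when $b=o(T)$.

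**When context pays off.** Let $V^{\rm rob}=\max_{p\in\Delta(\mathcal A)}\inf_u r(p,u)$ be the conventional robust value. Let $V^\star=\inf_u\max_a r(a,u)$ be the value when the disturbance is known. Their difference is the advantage that BRIDGE aims to recover.

**Corollary 4.2 (Critical rate).** *Let $h_c=\sup_{\lambda>0}(g(\lambda)-V^{\rm rob})/\lambda$. Then $V(h)>V^{\rm rob}$ for $h<h_c$, and $V(h)=V^{\rm rob}$ for $h\ge h_c$. If the observation includes a realized reward in $[0,1]$, then $V(h)\to V^\star$ as $h\downarrow0$.*

Below $h_c$ nats per episode, every family can be exploited by a fixed margin. Above $h_c$, there are families against which the max-min policy is asymptotically optimal among all controllers.

**Tightness of the decision-estimation bound.** Let $\mathcal F$ be a class of maps from a finite set of covariates to $\mathcal U$. In each round, an adaptive adversary shows a covariate $x_t$. The learner then acts under $u_t=f(x_t)$, where $f\in\mathcal F$ is fixed and unknown. Its regret is $\mathbb E\sum_t\Delta(a_t,u_t)$, where $\Delta(a,u)=\max_{a'}r(a',u)-r(a,u)$. Let $R_T(b)$ be the supremum of the minimax regret over all such classes with $|\mathcal F|\le e^b$.

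The KL version of the decision-estimation coefficient is

$$\mathrm{dec}_\lambda=\sup_Q\ \inf_{p\in\Delta(\mathcal A)}\ \sup_u\ \mathbb E_{a\sim p}\big[\Delta(a,u)-\lambda\,\mathrm{KL}\big(P(\cdot\mid a,u)\,\|\,Q(\cdot\mid a)\big)\big],$$

where $Q$ ranges over observation kernels of full support.

**Corollary 4.3 (Exact minimax regret).** *Let $b>0$ and $D=\inf_{\lambda\ge0}\{T\,\mathrm{dec}_\lambda+\lambda b\}$. For an absolute constant $C'$,*

$$\big(1-C'L/\sqrt b\big)D-5\ \le\ R_T(b)\ \le\ D.$$

**Corollary 4.4 (Contextual bandits).** *Fix $K\ge2$ Bernoulli arms with means in $\mathcal U=[0,1]^K$ and bandit feedback. If $b/\log^2T\to\infty$ and $b/T\to0$, then*

$$R_T(b)=(1+o(1))\sqrt{(K-1)\,T\,b/2}.$$

## 5 ROBUST CONTROL WITHOUT RESETS

We now consider a single trajectory of a stochastic game with finite $\mathcal U$. Call the game *recurrent* if, for every $\lambda\ge0$, the sequence $(\mathcal T_\lambda^m0)(s)/m$ has a limit $g(\lambda)$ that does not depend on $s$. This holds, for example, if some state is entered with positive probability from every $(s,a,u)$.

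**Tracking the remaining secret.** In other games, the remaining information must become a state variable. For a penalty $\Lambda>0$, define $F_0^\Lambda(s,b)=\Lambda(-b)_+$ and

$$F^\Lambda_{t}(s,b)=\min_\nu\max_a\Big\{r(s,a,\nu)+\sum_{s'}P(s'\mid s,a,\nu)\,F^\Lambda_{t-1}\big(s',\,b-I(s,a,\nu)\big)\Big\}. \tag{5}$$

**Condition (N).** For each $(s,a)$ there is a function $\chi_{s,a}:\mathcal O\to\mathbb R$ whose mean under $P(\cdot\mid s,a,u)$ equals $\mathrm{Ent}(P(\cdot\mid s,a,u))$ for every $u$.

This condition lets the controller estimate how much of the randomness it sees is ordinary noise. It holds if, at each $(s,a)$, the distinct observation laws are linearly independent or have equal entropy. It therefore covers observed disturbances, deterministic dynamics, and random action takeover in a deterministic gridworld.

**Theorem 5.1 (Value without resets).** *Let $\mathcal U$ be finite and $h>0$.*

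*(a) In a recurrent game, $W_T(s,hT)\to\sup_{\lambda\ge0}\{g(\lambda)-\lambda h\}$.*

*(b) In every game, the limit $f^\Lambda(s,\tau,\beta)=\lim_{n\to\infty}F^\Lambda_{\lfloor n\tau\rfloor}(s,n\beta)/n$ exists. It is the unique Lipschitz solution of the Hamilton–Jacobi system in Definition A.3. Under Condition (N),*

$$\lim_{T\to\infty}W_T(s,hT)=\sup_{\Lambda>0}f^\Lambda(s,1,h).$$

## 6 EXACTLY SOLVED EXAMPLES

**Costly probing.** Let $u\in\{0,1\}$. The controller may guess $u$, earning an unobserved reward of $1$ if correct. It may instead probe, earning $0$ and observing $u$. Here $V^{\rm rob}=1/2$ and $g(\lambda)=\min_{x\le1/2}\max\{1-x,\lambda\,\mathrm{Ent}(x)\}$. For $\lambda\le1/(2\log2)$ this equals $1/2$. For larger $\lambda$, the minimum is attained where the two terms agree. Hence

$$V(h)=\max\Big\{\frac12,\ \sup_{0<x\le1/2}(1-x)\Big(1-\frac h{\mathrm{Ent}(x)}\Big)\Big\},\qquad h_c=\max_{x\le1/2}\frac{(\frac12-x)\,\mathrm{Ent}(x)}{1-x}\approx0.189.$$

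The robust policy never probes, so context collected by it is useless. Optimal collection yields a strict gain at every rate below $h_c$.

**An irreversible decision.** In the Big Match (Blackwell & Ferguson, 1968), $u\in\{0,1\}$ is observed after each step. Waiting earns $u$. Committing earns $1-u$ at the current step and at every remaining step, and nothing further is observed. Define

$$E(c)=\int_{\sqrt c}^1\mathrm{Ent}\Big(\frac{1-c/\tau^2}{2}\Big)\,d\tau,\qquad c\in[0,1].$$

This function decreases continuously and strictly from $\log2$ to $0$.

**Proposition 6.1 (Big Match).** *For $0<h\le\log2$, the limit value from the initial state is $\big(1+E^{-1}(h)\big)/2$. The single-price formula gives only $1/2$ once $h\ge\frac12\log2$.*

The optimal adversary in the proof spends its secret early. It is fully predictable during the last $\sqrt{E^{-1}(h)}$ fraction of the deployment.

## 7 RELATED WORK

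The closest results concern repeated games with bounded entropy or restricted strategy sets (Neyman & Okada, 2000; 2009; Gossner & Vieille, 2002; Valizadeh & Gohari, 2019). When $u$ is observed, $I(a,\nu)=\mathrm{Ent}(\nu)$, and equation 3 reduces to the convex-envelope formula of that literature. Gossner & Tomala (2007) treat secret correlation under imperfect monitoring, with signals that do not depend on the observer's action. Our results allow the observer to control both its measurements and the state. In robust RL, Wang & Si (2026) show that learning attains the informed long-run value against a fixed unknown kernel under weak communication.

The controller's side of Theorem 4.1 follows information-directed sampling and minimax duality (Russo & Van Roy, 2018; Lattimore & Szepesvári, 2019). Our converse combines approachability (Blackwell, 1956) with soft covering (Wyner, 1975; Han & Verdú, 1993; Cuff, 2016).

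The general decision-estimation lower bounds of Foster et al. (2021; 2023) apply to each fixed class but omit the estimation term. Corollary 4.3 is complementary: it takes the worst class of a given size and matches the entire upper bound. For realizable contextual bandits, Agarwal et al. (2012) and Foster & Rakhlin (2020) give the rate up to constants and a factor $\sqrt{\log K}$. We know of no earlier determination of the constant.

Theorem 5.1(b) draws on continuous-time methods for repeated games (Vieille, 1992; Cardaliaguet et al., 2012), perturbed test functions (Evans, 1989), and the use of o-minimality in stochastic games (Bolte et al., 2015).

## 8 DISCUSSION AND LIMITATIONS

The worst-case advantage of tailored control is set by the rate at which the adversary can afford to reveal information. The law is exact for the hardest family of a given size. A particular family, such as one containing only fixed disturbances, may be easier. Our hard families depend on history and need not have efficient implementations. We assume that the controller knows the family, and we do not analyze computation or pretraining error. Without resets, existence of the limit remains open for games that are neither recurrent nor satisfy Condition (N).

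## A PROOFS OF THE PERFORMANCE GUARANTEES

### A.1 What a Family Can Reveal

We generate disturbance values in two ways. Under a *prior* $\mu$ on $\Psi$, we draw $\psi\sim\mu$ once and set $u_t=\psi(\xi_t)$. Under a *source*, which is a map $\xi\mapsto\nu(\xi)$, we draw $u_t\sim\nu(\xi_t)$ afresh at every step. In both cases, let $\nu_t$ be the law of $u_t$ given $\xi_t$, and set

$$r_t=r(s_t,a_t,\nu_t),\qquad I_t=I(s_t,a_t,\nu_t),\qquad \iota_t=\log\frac{P(o_t\mid s_t,a_t,u_t)}{P(o_t\mid s_t,a_t,\nu_t)}.$$

The action $a_t$ is independent of $u_t$ given $\xi_t$. Hence, given $(\xi_t,a_t)$, the observation has law $P(\cdot\mid s_t,a_t,\nu_t)$ and $\iota_t$ has mean $I_t$. The expected total reward is $\mathbb E\sum_tr_t$.

There are finitely many deterministic $T$-step controllers. By the minimax theorem, a return that can be attained against each prior on $\Psi$ can be guaranteed against all $\psi\in\Psi$ by one randomized controller.

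**Lemma A.1 (Total leakage).** *Under any controller and any prior on a family of size at most $e^b$,*

$$\mathbb E\sum_tI_t\le b,\qquad \mathbb E\Big(\sum_t\iota_t-b\Big)_+\le1.$$

*Consequently, $T\,W_T(s,b)\ge(\mathcal T_\lambda^T0)(s)-\lambda b$ for all $\lambda\ge0$.*

*Proof.* Bayes' rule gives $\sum_t\iota_t=\log\big(\mu(\psi\mid\xi_{T+1})/\mu(\psi)\big)\le\log(1/\mu(\psi))$. The right side has mean $\mathrm{Ent}(\mu)\le b$. Since $(\log x)_+\le x$, we also have $\mathbb E(\log(1/\mu(\psi))-b)_+\le e^{-b}|\Psi|\le1$.

Let the controller maximize the braces in equation 2 at $\nu=\nu_t$ and $w=\mathcal T_\lambda^{T-t}0$. Backward induction gives $\mathbb E\sum_t(r_t+\lambda I_t)\ge(\mathcal T_\lambda^T0)(s)$. Subtract the information term and apply the minimax theorem. □

*Proof of Proposition 3.1.* A distribution over disturbance values of the episodic game is a prior over $H$-step disturbances. The log-likelihood ratio of a trajectory is $\sum_t\iota_t$. The objective in equation 3 is therefore $\mathbb E\sum_t(r_t+\lambda I_t)$. The controller from Lemma A.1 makes it at least $(\mathcal T_\lambda^H0)(s_1)$.

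Conversely, draw the entries $\psi(t,s)$ independently from the minimizers in the recursion. Earlier observations do not involve the entries at time $t$, so $\nu_t$ is the minimizer for $(t,s_t)$. Backward induction bounds the objective by $(\mathcal T_\lambda^H0)(s_1)$ for every controller. □

### A.2 From Fresh Randomness to a Finite Family

**Lemma A.2 (One family for all controllers).** *Let $T\ge2$ and $B\ge0$. Suppose that, under some source, every controller has expected average reward at most $v$ and satisfies $\mathbb P(\sum_{j<t}\iota_j>B)\le p$ for all $t\le T$. Then*

$$W_T\Big(s,\ B+\log\big(3T^3\log(2|\mathcal A||\mathcal O|)\big)\Big)\le v+p+\frac1T.$$

*Proof.* Draw a random disturbance $\psi$ with independent entries $\psi(\xi)\sim\nu(\xi)$. Call a context $\xi=\xi_t$ *possible* if all the denominators below are positive, and set

$$\ell_\psi(\xi)=\prod_{j<t}\frac{P(o_j\mid s_j,a_j,\psi(\xi_j))}{P(o_j\mid s_j,a_j,\nu(\xi_j))},\qquad X_\psi(\xi,a)=\ell_\psi(\xi)\,\mathbf 1\{\ell_\psi(\xi)\le e^B\}\,\big(1-r(s_t,a,\psi(\xi))\big).$$

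The factors of $\ell_\psi$ are independent with mean one. Thus $X_\psi\ge0$ and $\mathbb EX_\psi^2\le e^B$.

Take $M=\lceil2e^BT^3\log(2|\mathcal A||\mathcal O|)\rceil$ independent copies $\psi_i$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives

$$\mathbb P\Big(\frac1M\sum_iX_{\psi_i}(\xi,a)<\mathbb EX_\psi(\xi,a)-\frac1T\Big)\le\exp\Big(-\frac M{2e^BT^2}\Big)\le(2|\mathcal A||\mathcal O|)^{-T}.$$

There are at most $T(|\mathcal A||\mathcal O|)^T$ pairs $(\xi,a)$, and $T<2^T$. Hence some list $\psi_1,\dots,\psi_M$ avoids all these events. Fix such a list. It does not depend on any controller.

Now take any controller $\pi$, and let $Q^\pi_t(\xi,a)$ be the law of $(\xi_t,a_t)$ under the source. Under $\psi_i$, a possible pair has probability $Q_t^\pi(\xi,a)\ell_{\psi_i}(\xi)$. The cost $1-r$ is nonnegative, so other contexts can be dropped from a lower bound. The expected cost at step $t$, averaged over the list, is therefore at least

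$$\sum_{\xi,a}Q_t^\pi(\xi,a)\,\mathbb EX_\psi(\xi,a)-\frac1T=\mathbb E_{\rm source}\Big[\big(1-r(s_t,a_t,u_t)\big)\mathbf 1\Big\{\sum_{j<t}\iota_j\le B\Big\}\Big]-\frac1T.$$

Removing the indicator changes the expectation by at most $p$. Averaging over $t$ gives $\min_iJ_T(\pi,\psi_i)\le v+p+1/T$. Finally, $M\le3e^BT^3\log(2|\mathcal A||\mathcal O|)$. □

### A.3 Proof of Theorem 4.1

The first inequality is Lemma A.1, since $\mathcal T_\lambda^T0=Tg(\lambda)$.

For the second, set $h=\min\{b/T,L\}$. Since $I\le L$, the function $V$ equals $g(0)$ on $[L,\infty)$, so $V(h)=V(b/T)$. Set $\epsilon=\min\{1/2,L/\sqrt b\}$ and $\eta=\epsilon/L$. Note that $L\ge1$.

**Step 1: steering the price.** Define a source as follows. Start with $\lambda_1=\eta$. At step $t$, choose $\nu_t$ within $1/T$ of the infimum defining $g(\lambda_t)$. After seeing $a_t$, set

$$\lambda_{t+1}=\lambda_t\big(1+\eta(I_t-h)\big).$$

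Prices stay positive because $|\eta(I_t-h)|\le\epsilon$. Whatever action is taken,

$$r_t+\lambda_t(I_t-h)\le g(\lambda_t)-\lambda_th+1/T\le V(h)+1/T.$$

The second term on the left equals $(\lambda_{t+1}-\lambda_t)/\lambda_1$. Summing over $t$ gives, on every path,

$$\sum_tr_t+\frac{\lambda_{T+1}}{\lambda_1}\le TV(h)+2. \tag{6}$$

Both terms on the left are nonnegative. So the average reward is at most $V(h)+2/T$, and $\lambda_{T+1}/\lambda_1\le T+2\le e^L$.

Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $(I_t-h)^2\le L(I_t+h)$. This gives

$$L\ge\log\frac{\lambda_{T+1}}{\lambda_1}\ge\eta\sum_t(I_t-h)-\eta\epsilon\sum_t(I_t+h).$$

Since $hT\le b$, on every path we have

$$\sum_tI_t\le B_0:=\frac{(1+\epsilon)b+L^2/\epsilon}{1-\epsilon}. \tag{7}$$

**Step 2: controlling the realized information.** The event $\iota_t>L$ requires $P(o_t\mid a_t,\nu_t)<e^{-L}$. Its probability is at most $|\mathcal O|e^{-L}\le T^{-2}$.

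We next claim that, for all $x\ge0$,

$$x\min\{x,e^L\}^\eta-1-(1+\eta)(x-1)\le\eta e^{2\epsilon}(x\log x-x+1). \tag{8}$$

Both sides and their derivatives vanish at $x=1$, so it suffices to show that the right side minus the left is convex. On $(0,e^L)$ this follows from $(1+\eta)x^\eta\le e^{2\epsilon}$. At $e^L$ the slope of the left side drops, and beyond that point the left side is affine. This proves the claim.

Condition on the past and on $a_t$. Substitute $x=P(o\mid a_t,u)/P(o\mid a_t,\nu_t)$ in equation 8 and integrate against the product measure $\nu_t\otimes P(\cdot\mid a_t,\nu_t)$. Under that measure, $x$ has mean one and $x\log x$ has mean $I_t$. We obtain

$$\mathbb E\big[e^{\eta\min\{\iota_t,L\}}\mid\text{past},a_t\big]\le1+\eta e^{2\epsilon}I_t.$$

Hence $\exp\big(\eta\sum_{j\le t}(\min\{\iota_j,L\}-e^{2\epsilon}I_j)\big)$ is a supermartingale. Set $B=e^{2\epsilon}B_0+L/\eta$. Markov's inequality, equation 7, and the bound on $\mathbb P(\iota_t>L)$ give

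$$\mathbb P\Big(\sum_{j<t}\iota_j>B\Big)\le e^{-L}+\frac1T\le\frac2T.$$

**Step 3: extracting the family.** With absolute implied constants,

$$B\le b+O(\epsilon b+L^2/\epsilon)\le b+O(L\sqrt b+L^2).$$

The additional logarithmic term in Lemma A.2 is at most $3L$. Applying that lemma with $v=V(h)+2/T$ and $p=2/T$ proves equation 4. The limit statement follows because $W_T$ is nonincreasing in $b$ and $V$ is continuous on $(0,\infty)$. □

### A.4 Critical Rate and Regret

*Proof of Corollary 4.2.* The minimax theorem gives $g(0)=V^{\rm rob}$. The threshold statement then follows directly from equation 3.

Point masses show that $g\le V^\star$. If rewards are observed, Pinsker's inequality gives $\mathbb E_{u\sim\nu}(r(a,u)-r(a,\nu))^2\le I(a,\nu)/2$. Therefore

$$V^\star\le\mathbb E_{u\sim\nu}\max_ar(a,u)\le\max_ar(a,\nu)+\Big(\sum_aI(a,\nu)/2\Big)^{1/2}.$$

Any $\nu$ whose objective in equation 3 is at most $2$ has $I(a,\nu)\le2/\lambda$ for all $a$. Hence $g(\lambda)\ge V^\star-\sqrt{|\mathcal A|/\lambda}$, which gives the limit as $h\downarrow0$. □

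*Proof of Corollary 4.3.* For fixed $Q$, the payoffs are bounded and $\mathcal A$ is finite. The minimax theorem therefore replaces $\inf_p\sup_u$ with $\sup_\nu\min_a$. For fixed $\nu$, the infimum of the averaged divergence over $Q(\cdot\mid a)$ is $I(a,\nu)$, separately for each $a$. Thus

$$\mathrm{dec}_\lambda=\sup_\nu\min_a\{\Delta(a,\nu)-\lambda I(a,\nu)\}\ge0. \tag{9}$$

For the upper bound, fix a prior over pairs consisting of $f$ and a deterministic rule for choosing covariates. Let $\nu_t$ be the posterior law of $f(x_t)$, and play a minimizing action in equation 9. Then $\mathbb EI_t$ is the conditional mutual information between $f$ and $o_t$ given everything observed earlier. These terms sum to at most $b$, so the Bayes regret is at most $T\,\mathrm{dec}_\lambda+\lambda b$. The minimax theorem removes the prior.

For the lower bound, apply Theorem 4.1 with reward $1-\Delta$, for which $g(\lambda)=1-\mathrm{dec}_\lambda$. Use the budget $b_0=b-C(L\sqrt b+L^2)$. We may assume $b_0\ge0$ and $L\le\sqrt b$, since otherwise the claim is trivial for large $C'$. Take $\mathcal F$ to be the resulting family, and show the context $\xi_t$ as the covariate. Every learner then has worst-case regret at least

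$$\inf_\lambda\{T\,\mathrm{dec}_\lambda+\lambda b_0\}-5\ \ge\ (b_0/b)D-5.\qquad\square$$

*Proof of Corollary 4.4.* We show that $\mathrm{dec}_\lambda\sim(K-1)/(8\lambda)$ as $\lambda\to\infty$.

The upper bound uses inverse-gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020). Given $\nu$ with mean $q$, choose $p\in\Delta(\mathcal A)$ such that $q_a+1/(8\lambda p_a)$ does not depend on $a$. The common value is $p\cdot q+K/(8\lambda)$. For any $u$ with best arm $a^\star$, completing squares gives

$$\sum_ap_a\big[u_{a^\star}-u_a-2\lambda(u_a-q_a)^2\big]\le q_{a^\star}-p\cdot q+\frac{1/p_{a^\star}-1}{8\lambda}=\frac{K-1}{8\lambda}.$$

Averaging over $\nu$ and applying Pinsker's inequality yields $\mathrm{dec}_\lambda\le(K-1)/(8\lambda)$.

For the lower bound, give a uniformly random arm the mean $\frac12+(K-1)x$, and give every other arm the mean $\frac12-x$. Every action has $\Delta(a,\nu)=(K-1)x$ and $I(a,\nu)=(2+o(1))(K-1)x^2$ as $x\to0$. Taking $x=1/(4\lambda)$ gives the matching estimate.

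Since $\mathrm{dec}_\lambda$ is positive and nonincreasing, near-optimal prices tend to infinity when $b/T\to0$. Hence $D\sim\sqrt{(K-1)Tb/2}$, and Corollary 4.3 applies. □

### A.5 The Hamilton–Jacobi System

Fix $\Lambda$ and omit it from the notation. Rare transitions prevent us from describing each state by a separate equation. We instead describe the local behavior through an auxiliary game.

For $Z\subseteq\mathcal S$, $z\in\mathbb R^{\mathcal S}$, real numbers $\lambda,\gamma$, and $\delta>0$, let $w^\delta$ satisfy $w^\delta=z$ outside $Z$ and

$$(1+\delta)w^\delta(s)=\delta z(s)+\min_\nu\max_a\Big\{\delta\big[r(s,a,\nu)+\lambda I(s,a,\nu)-\gamma\big]+\sum_{s'}P(s'\mid s,a,\nu)\,w^\delta(s')\Big\} \tag{10}$$

for $s\in Z$. This is the fixed-point equation of a monotone contraction. Its unique solution satisfies $\|w^\delta\|_\infty\le\|z\|_\infty+\sup|r+\lambda I-\gamma|$.

We use the following published fact. A bounded function on $(0,1)$ that is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$ has a limit at $0$. It follows from the o-minimality of this structure (Wilkie, 1996) and the monotonicity theorem (van den Dries, 1998, Chapter 3).

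Equation 10 involves only arithmetic, logarithms, and extrema over a simplex and a finite set. So $\delta\mapsto w^\delta$ is definable, and

$$\mathcal R(Z,z,\lambda,\gamma)=\lim_{\delta\downarrow0}w^\delta$$

exists.

**Definition A.3.** A Lipschitz function $f$ on $\mathcal S\times[0,\infty)\times\mathbb R$ is a *solution* if $f(s,0,\beta)=\Lambda(-\beta)_+$ and the following holds. For any smooth $\phi$, any point $x=(\tau,\beta)$ with $\tau>0$, and any $Z\subseteq\mathcal S$, put $z=f(\cdot,x)$ and $(\gamma,-\lambda)=\nabla\phi(x)$. Then:

1. If $f(s,\cdot)-\phi$ has a local maximum at $x$ for all $s\in Z$, then $z\le\mathcal R(Z,z,\lambda,\gamma)$.
2. If $f(s,\cdot)-\phi$ has a local minimum at $x$ for all $s\in Z$, then $z\ge\mathcal R(Z,z,\lambda,\gamma)$.

Set $f_n(s,\tau,\beta)=F_{n\tau}(s,n\beta)/n$ when $n\tau$ is an integer, and interpolate linearly in $\tau$. Each $F_t$ is $\Lambda$-Lipschitz in $b$. Also $0\le F_1-F_0\le1$, because $r$ and $I$ are nonnegative and point masses have $I=0$. The operator in equation 5 is monotone and commutes with adding constants, so

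$$0\le F_{t+1}-F_t\le1\quad\text{for all }t. \tag{11}$$

The functions $f_n$ are therefore uniformly Lipschitz, with common initial values. Every subsequence has a locally uniformly convergent further subsequence.

**Lemma A.4 (Consistency).** *Every subsequential limit $f$ is a solution.*

*Proof.* We prove condition 1. Reversing the inequalities proves condition 2.

Adding a constant and $|\cdot-x|^2$ to $\phi$, we may assume that $\phi(x)=0$ and that the local maxima are strict. Let $w=\mathcal R(Z,z,\lambda,\gamma)$, and suppose that $m=\max_s(z(s)-w(s))>0$. Since $w=z$ outside $Z$, we can choose a closed ball around $x$, inside $\{\tau>0\}$, with two properties. On it, $f(s,\cdot)-\phi-w(s)<m/2$ for $s\notin Z$. For $s\in Z$, the point $x$ is the unique maximizer of $f(s,\cdot)-\phi$.

Put $\delta=1/n$. Let $(s_n,x_n)$ maximize

$$f_n(s,y)-\phi(y)-w^\delta(s)$$

over all states $s$ and all points $y$ of the ball whose time coordinate lies in $\delta\mathbb Z$. Call the maximum $m_n$. Along the subsequence, uniform convergence gives $m_n\to m$ and $x_n\to x$, with $s_n\in Z$ eventually. Hence $z(s_n)-w^\delta(s_n)\to m$.

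For large $n$, every successor point $x_n-\delta(1,I)$ is admissible in this maximization. Maximality and Taylor's formula give, uniformly in $(a,\nu,s')$,

$$f_n\big(s',x_n-\delta(1,I)\big)\le m_n+\phi(x_n)+\delta(\lambda I-\gamma)+w^\delta(s')+o(\delta).$$

Insert this in the rescaled equation 5 at $(s_n,x_n)$, whose left side equals $m_n+\phi(x_n)+w^\delta(s_n)$. Equation 10 then gives

$$w^\delta(s_n)\le(1+\delta)w^\delta(s_n)-\delta z(s_n)+o(\delta).$$

Thus $z(s_n)-w^\delta(s_n)\le o(1)$, contradicting $m>0$. □

**Lemma A.5 (Uniqueness).** *Any two solutions $f,f'$ coincide.*

*Proof.* Suppose that $f>f'$ at some point, and take $\bar\tau$ larger than its time coordinate. For $x=(\tau,\beta)$ with $\tau<\bar\tau$, and any $x'=(\tau',\beta')$, consider

$$\Phi(s,x,x')=f(s,x)-f'(s,x')-\frac{|x-x'|^2}{2\epsilon}-\frac\eta{\bar\tau-\tau}-\alpha\sqrt{1+\beta^2}.$$

Choose $\eta>0$ and then $\alpha>0$ so small that $\sup\Phi\ge m_0>0$ for all $\epsilon$, and that

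$$\kappa:=\eta/\bar\tau^2-\alpha\log|\mathcal O|>0.$$

The common initial values and Lipschitz continuity give $f(s,x)-f'(s,x')\le C_1(\min\{\tau,\tau'\}+|x-x'|)$ for some constant $C_1$. So $\Phi$ attains its maximum, and $|x-x'|\to0$ at the maximizers as $\epsilon\to0$. For small $\epsilon$, the same inequality forces $\tau,\tau'>0$.

Fix such a maximizing pair $(x,x')$. Put $z=f(\cdot,x)$, $z'=f'(\cdot,x')$, and $k=\max_s(z(s)-z'(s))$. Let $Z$ be the set of states attaining $k$. Choose $\theta\in(0,\kappa]$ such that $z-z'\le k-\theta$ outside $Z$.

Every $s\in Z$ maximizes $\Phi$ at $(x,x')$. Freezing $x'$ gives a test function for $f$ that is common to all $s\in Z$. Freezing $x$ gives one for $f'$. Definition A.3 yields

$$z\le\mathcal R(Z,z,\lambda,\gamma),\qquad z'\ge\mathcal R(Z,z',\lambda',\gamma'), \tag{12}$$

where $\gamma-\gamma'\ge\eta/\bar\tau^2$ and $|\lambda-\lambda'|\le\alpha$. In particular, $\lambda I-\gamma\le\lambda'I-\gamma'-\kappa$.

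Let $w^\delta$ and $w'^\delta$ solve the two corresponding instances of equation 10, and set $\tilde w=w'^\delta+k-\theta$. Outside $Z$ we have $\tilde w\ge z$. On $Z$, the contraction defining $w^\delta$ maps $\tilde w$ to at most

$$w'^\delta+\frac{\delta(k-\kappa)+k-\theta}{1+\delta}\le\tilde w.$$

By monotonicity, $w^\delta\le\tilde w$. Letting $\delta\downarrow0$ and using equation 12 gives $z\le z'+k-\theta$, which contradicts the definition of $k$. Hence $f\le f'$, and symmetry completes the proof. □

Together, the two lemmas show that the whole sequence $f_n$ converges to the unique solution $f^\Lambda$.

### A.6 Proof of Theorem 5.1

**A common upper bound.** Suppose that, for each $T$, some source satisfies

$$\mathbb E\Big[\sum_tr_t+\Lambda\Big(\sum_tI_t-hT\Big)_+\Big]\le(v+o(1))T \tag{13}$$

uniformly over controllers, with $v<2$. Fix $\epsilon>0$. For large $T$, Markov's inequality gives $\mathbb P(\sum_tI_t>(h+\epsilon)T)\le2/(\Lambda\epsilon)$.

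Under a source, the terms $\iota_t-I_t$ are martingale differences. Their variances are bounded, because $\sum_oq(o)\log^2q(o)$ is bounded over distributions $q$ on $\mathcal O$. Chebyshev's inequality lets us apply Lemma A.2 with $B=(h+2\epsilon)T$ and $p=2/(\Lambda\epsilon)+o(1)$. Therefore

$$\limsup_TW_T\big(s,(h+3\epsilon)T\big)\le v+\frac2{\Lambda\epsilon}. \tag{14}$$

**Part (a).** Write $V(h)$ for the claimed limit. Lemma A.1 gives the lower bound.

For the upper bound, fix $\Lambda$ and $\rho\in(0,1)$. The functions $\lambda\mapsto(\mathcal T_\lambda^m0)(s)/m$ are uniformly Lipschitz, so they converge uniformly on $[0,\Lambda]$. Choose $m$ such that they are within $\rho$ of $g$ there.

Split time into blocks of length $m$, and use a point mass in any leftover steps. In block $k$, the source plays the minimizers of the $m$-step recursion at a price $\lambda_k\in[0,\Lambda]$. Let $\bar r_k$ and $\bar I_k$ be the sums of $r_t$ and $I_t$ over the block. For every controller,

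$$\mathbb E\big[\bar r_k+\lambda_k(\bar I_k-mh)\mid\text{past}\big]\le m(V(h)+\rho).$$

Choose the prices by projected online gradient ascent. On a bounded interval, this method has regret $O(\sqrt n)$ against any $n$ linear functions with bounded slopes (Zinkevich, 2003). So, on every path,

$$\Lambda\Big(\sum_k(\bar I_k-mh)\Big)_+=\max_{\lambda\in[0,\Lambda]}\lambda\sum_k(\bar I_k-mh)\le\sum_k\lambda_k(\bar I_k-mh)+o(T).$$

Thus equation 13 holds with $v=V(h)+\rho$. In equation 14, let $\rho\to0$ and $\Lambda\to\infty$. Replacing $h$ with $h-3\epsilon$ and using continuity of $V$ proves (a).

We also verify the sufficient condition for recurrence given in Section 5. If some state is always entered with probability at least $p_0>0$, induction bounds the span of $\mathcal T_\lambda^m0$ by $(1+\lambda\log|\mathcal O|)/p_0$. The sequence $\max_s(\mathcal T_\lambda^m0)(s)$ is subadditive, so the common limit exists.

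**Part (b).** Appendix A.5 proves the claims about $f^\Lambda$. Put $\bar V(h)=\sup_\Lambda f^\Lambda(s,1,h)$, which is at most $1$ by equation 11.

The source that plays the minimizers in equation 5 satisfies equation 13 with $v=f^\Lambda(s,1,h)$. By equation 14, $\limsup_TW_T(s,hT)\le\bar V(h')$ for all $0<h'<h$.

As a scaling limit, $f^\Lambda$ is positively homogeneous in $(\tau,\beta)$. Together with equation 11, this gives

$$\frac h{h'}f^\Lambda(s,1,h')=f^\Lambda\Big(s,\frac h{h'},h\Big)\le f^\Lambda(s,1,h)+\frac h{h'}-1.$$

Hence $\bar V(h')\le\bar V(h)+1-h'/h$. Letting $h'\uparrow h$ proves the upper bound.

For the lower bound, fix a prior on a family of size at most $e^{hT}$. Let the controller take the maximizing action in equation 5 at $\nu_t$, with remaining budget $hT-\sum_{j<t}I_j$. Backward induction gives

$$\mathbb E\Big[\sum_tr_t+\Lambda\Big(\sum_tI_t-hT\Big)_+\Big]\ge F_T^\Lambda(s,hT). \tag{15}$$

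It remains to bound the penalty. Abbreviate $P_u=P(\cdot\mid s_t,a_t,u)$, $\bar P=P(\cdot\mid s_t,a_t,\nu_t)$, and $\chi=\chi_{s_t,a_t}$. Then

$$\begin{aligned}\iota_t-I_t={}&\big[\log P_{u_t}(o_t)+\chi(o_t)\big]\\&+\big[-\log\bar P(o_t)-\mathrm{Ent}(\bar P)+\mathbb E_{u\sim\nu_t}\mathrm{Ent}(P_u)-\chi(o_t)\big].\end{aligned}$$

By Condition (N), the first bracket is a martingale difference for the filtration that includes $\psi$. The second is a martingale difference for the controller's filtration. Both have bounded variance, so $\mathbb E|\sum_t(\iota_t-I_t)|=O(\sqrt T)$, uniformly over families and priors.

Lemma A.1 now gives $\mathbb E(\sum_tI_t-hT)_+=O(\sqrt T)$. Equation 15 and the minimax theorem yield $\liminf_TW_T(s,hT)\ge f^\Lambda(s,1,h)$ for every $\Lambda$. □

### A.7 Proof of Proposition 6.1

Condition (N) holds with $\chi=0$. Let $x_j$ be the probability of $u=1$ at step $j$. Unrolling equation 5 shows that $F_T^\Lambda$ is the minimum over sequences $(x_j)$ of the largest of the following payoffs. Committing at step $j$ gives

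$$\sum_{i<j}x_i+(T-j+1)(1-x_j)+\Lambda\Big(\sum_{i\le j}\mathrm{Ent}(x_i)-hT\Big)_+.$$

Never committing gives $\sum_ix_i+\Lambda(\sum_i\mathrm{Ent}(x_i)-hT)_+$. We rescale time to $t\in[0,1]$ and write $\tau=1-t$.

**Upper bound.** Let $c=E^{-1}(h)$ and $x(t)=\frac12(1-c/\tau^2)_+$. Then $\int_0^1\mathrm{Ent}(x)=h$. Direct integration gives $\int_0^tx+\tau(1-x(t))\le(1+c)/2$ for all $t$, with equality when $\tau\ge\sqrt c$. Discretizing $x$ shows that $f^\Lambda(s,1,h)\le(1+c)/2$ for every $\Lambda$.

**Lower bound.** Take $v>f^\Lambda(s,1,h)$. For large $T$, an optimal sequence defines a step function $x$ with

$$\int_0^1\mathrm{Ent}(x)\le h+\frac1\Lambda,\qquad\int_0^tx+\tau(1-x(t))\le v\quad\text{for all }t.$$

Put $\zeta(t)=2\big(v-\int_0^tx\big)/\tau-1$. The second constraint says $x\ge(1-\zeta)/2$, and we have $\tau\dot\zeta=\zeta+1-2x$. Hence $\tau^2\zeta$ is nonincreasing. It tends to $0$ as $t\to1$, so $\zeta\ge0$. After an arbitrarily small increase in $v$, we have $\zeta>0$.

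Extend $E$ by zero beyond $1$, and let $k(\zeta)=\mathrm{Ent}((1-\zeta)/2)$. A change of variables gives $E(c)=\frac{\sqrt c}2\int_c^1k(\zeta)\zeta^{-3/2}d\zeta$. Thus $E-2\zeta E'=k$ on $(0,1)$, and $E$ is continuously differentiable on $(0,\infty)$. The definition also gives $E\le(1-\sqrt\zeta)k$, and hence $(1+\zeta)E\le(1-\zeta)k$. Now

$$\frac d{dt}\big[\tau E(\zeta)\big]+\mathrm{Ent}(x)=-E(\zeta)+E'(\zeta)(\zeta+1-2x)+\mathrm{Ent}(x).$$

For $\zeta\ge1$ the right side is nonnegative. For $\zeta<1$ it is concave in $x$, vanishes at $x=(1-\zeta)/2$, and equals $[(1-\zeta)k-(1+\zeta)E]/(2\zeta)\ge0$ at $x=1$. It is therefore nonnegative for every admissible $x$.

Integrating gives $E(2v-1)\le h+1/\Lambda$. Let $v\downarrow f^\Lambda(s,1,h)$ and then $\Lambda\to\infty$. Theorem 5.1(b) gives the stated value.

**Failure of a single price.** Let $g(\lambda)=\limsup_m(\mathcal T_\lambda^m0)(s)/m$ at the initial state. The constant choice $x=\frac12(1-\lambda\log2)_+$ gives

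$$g(\lambda)\le\max\{1-x,\ x+\lambda\,\mathrm{Ent}(x)\}\le\tfrac12+\tfrac\lambda2\log2.$$

Induction gives $(\mathcal T_0^m0)(s)=m/2$, so $g(0)=1/2$. Hence $\sup_\lambda\{g(\lambda)-\lambda h\}=1/2$ for $h\ge\frac12\log2$, whereas the true value exceeds $1/2$ for every $h<\log2$. □
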